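# A Sharp Finite-Sample Central Limit Theorem for MBAR with Correlated Samples and Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy calculations often pool correlated samples from many thermodynamic states with the Multistate Bennett Acceptance Ratio (MBAR). The central limit theorem of Li, Van Koten, Dinner, and Thiede describes the resulting error when the states are fixed and every trajectory becomes infinitely long. Here we prove a finite-sample version with an absolute constant. Apart from an explicit variance ratio and a logarithmic condition on the sample size $N$, the distance of the error from normality is at most of order $\sqrt{\tau Rd/N}$. In this expression $\tau$ is a relaxation time, $d$ is the trace of the overlap matrix, and $R$ measures the difficulty of reweighting between states that overlap directly. The spectral gap of the overlap matrix does not enter, and no individual trajectory has to be long. A family of examples shows that the dependence on $\tau$, $R$, $d$, and $N$ is simultaneously optimal. We apply the result to alchemical calculations with as few as one sample per state and to umbrella sampling with a growing number of windows.

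## I. Introduction

Free energy differences govern chemical equilibria, and estimating them is a central task of molecular simulation. A single trajectory rarely visits all of the relevant configurations. Umbrella sampling, parallel tempering, and alchemical methods therefore spread the sampling over many thermodynamic states, whose data are usually combined by MBAR [1,2].

The error bars attached to these calculations rest on a normal approximation. For correlated data, Li, Van Koten, Dinner, and Thiede [3] justified it by a central limit theorem (CLT), building on work of Geyer [4]. They also resolved the limiting variance into contributions from the states. Their theorem does not say when a given calculation has reached the limit. This matters because a calculation may have hundreds of states, each sampled for only a few relaxation times. Recent finite-sample work [5] bounds the distance from normality for two states, but its multistate results require independent samples.

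In this paper we bound the distance from normality for any number of states sampled by Markov chains, and we prove a matching lower bound. The result gives the rate $N^{-1/2}$ in the CLT of Ref. [3]. It also extends that CLT to calculations in which the states, their overlaps, and their relaxation times all change with $N$.

## II. Background on Correlated Sampling

Consider $L\ge2$ states with unnormalized densities $q_i$, free energies $f_i=-\log\int q_i$, and probability densities $\pi_i=e^{f_i}q_i$. We list all samples in one sequence $X_1,\dots,X_N$. Each $X_t$ has law $\pi_{i(t)}$, where the labels $i(t)$ are fixed in advance. Let $\kappa_i$ be the fraction of samples with label $i$. We allow $\kappa_i=0$, and we call a state *sampled* if $\kappa_i>0$.

**Assumption II.1.** There is a Markov chain $Z_1,\dots,Z_N$ such that each $X_t$ is a function of $Z_t$. For some $\tau\ge1$, all $s,t$, and all square-integrable $g,g'$,

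$$
|\operatorname{cov}(g(Z_s),g'(Z_t))|\le e^{1-|t-s|/\tau}\sqrt{\operatorname{var}g(Z_s)\,\operatorname{var}g'(Z_t)}.
$$

The chain need not be reversible or time-homogeneous, and it may contain unrecorded variables such as momenta. Both sampling schemes of Ref. [3] fit this description.

1. *Independent chains.* Suppose that each state has its own stationary chain, whose $\tau$-step transition operator has norm at most $1/e$ on mean-zero functions in $L^2$. We list the trajectories one after another.
2. *Replica exchange.* Suppose that a stationary joint chain has this property with $\tau_0$ steps. We list the samples in time order and let $Z_t$ be the current joint configuration. The assumption holds with $\tau=2L\tau_0$.

Ref. [3] assumes only ergodicity and a CLT for sample averages. Those assumptions carry no rate, which is why ours is stronger. If the simulation starts out of equilibrium, the bounds below increase by at most the total variation distance between its joint initial law and equilibrium.

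Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line, and $\Phi$ is the standard normal distribution function.

## III. The MBAR Equations

We write $\pi g$ or $\pi(g)$ for the integral of $g$ against $\pi$. Define the mixture, the empirical measure, and their difference by

$$
\mu=\sum_i\kappa_i\pi_i,\qquad \bar\mu=\frac1N\sum_t\delta_{X_t},\qquad \nu=\bar\mu-\mu .
$$

The MBAR estimate solves

$$
e^{-\bar f_i}=\bar\mu\left(\frac{q_i}{\sum_k\kappa_kq_ke^{\bar f_k}}\right),\qquad i=1,\dots,L. \tag{1}
$$

When there is no solution that is unique up to an additive constant, $\bar f$ may be defined arbitrarily.

Put $r_i=\pi_i/\mu$ and $p_i=\kappa_ir_i$, so that $\sum_ip_i=1$. The *overlap matrix* is the stochastic matrix $O_{ij}=\pi_i(p_j)$.

**Assumption III.1.** The restriction of $O$ to the sampled states is irreducible, and each $\pi_i$ has a bounded density $r_i$ with respect to $\mu$.

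Boundedness is automatic for sampled states, since $r_i\le1/\kappa_i$. These are the inseparability and boundedness conditions of Ref. [3].

### A. Chemical Quantities as Free Energy Differences

We study *contrasts* $a\cdot f$, where $\sum_ia_i=0$. An alchemical free energy difference has this form. So does the free energy difference between two regions $A$ and $B$, once $1_Aq$ and $1_Bq$ are included as unsampled states. For an observable $g\ge0$, we include $q$ and $gq$, and the average of $g$ is then the exponential of a contrast. Signed observables are split into positive and negative parts. In this way, the raw MBAR output of Ref. [3] is a smooth function of contrasts.

### B. Previous Error Analyses

For a fixed collection of states, asymptotic normality is known for independent samples [6,7] and for Markov chains [3,4,8,9].

The closest finite-sample results are due to Micaletto [5], who proves sharp Berry–Esseen bounds for two states and allows one of them to be sampled by a reversible chain. For $L$ states and independent samples, Theorem 13 of that paper linearizes MBAR when $N\gtrsim L\mathcal R_{\max}$. Here $\mathcal R_{ij}$ is the effective resistance in the network with conductances $\mu(p_ip_j)$, and $\mathcal R_{\max}$ is its maximum over all pairs. The remainder bound for $f_i-f_j$ has order $L(\mathcal R_{ij}\mathcal R_{\max})^{1/2}/N$. Deducing normality from it therefore requires $N\gg L^2\mathcal R_{\max}$.

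For the related EMUS estimator, there are finite-sample error bounds with independent samples [10] and consistency results for increasingly dense states [11]. Equation (1) is also a Sinkhorn equation, for which CLTs are known with bounded costs and independent, identically distributed samples [12]. Effective resistances play a similar role in the analysis of pairwise comparisons [13,14].

## IV. Finite-Sample Normality for the MBAR Equations

### A. A Berry–Esseen Bound

We first introduce the quantities needed to state the result. The matrix $I-O$ is invertible on $\mathbb R^L_0=\{v:\kappa\cdot v=0\}$. Let $G$ be its inverse there, and define

$$
\xi(x)=G\,(r(x)-\mathbf 1).
$$

Up to an additive constant, the linearization of $\bar f-f$ is $-\nu\xi$. For a scalar or vector function $g$, put

$$
\mathcal V(g)=\sum_i\kappa_i\,\pi_i\big(|g-\pi_ig|^2\big).
$$

Then $\rho_{ij}=\mathcal V(\xi_i-\xi_j)$ is the classical asymptotic variance of $\bar f_i-\bar f_j$ for independent samples. The geometry of the states enters through

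$$
d=\operatorname{tr}O,\qquad 
R=\max\Big\{\max_i\|r_i\|_\infty,\ \max_{O_{ij}>0}\rho_{ij}\Big\}. \tag{2}
$$

We have $1\le d=\sum_i\kappa_i\mu(r_i^2)\le\min(L,R)$. The trace $d$ acts as an effective number of states: splitting a state into identical copies does not change it. For distinct sampled states,

$$
\rho_{ij}=\mathcal R_{ij}-\kappa_i^{-1}-\kappa_j^{-1}, \tag{3}
$$

as in Lemma 12 of Ref. [5]. Thus $R\le\mathcal R_{\max}$ when all states are sampled. It can be much smaller, because (2) involves only pairs that overlap.

For a contrast $a$, define

$$
\chi=a\cdot\xi,\qquad s^2=\mathcal V(\chi),\qquad \sigma^2=N\operatorname{var}(\nu\chi).
$$

The number $\sigma^2$ is the finite-sample form of the asymptotic variance in Ref. [3]. For independent chains, it is likewise a sum of contributions from the states. Finally, with $1/0=\infty$, set

$$
\bar s=s+\sum_i|a_i|\min(R,\kappa_i^{-1})^{1/2},\qquad \theta=\frac{\sqrt\tau\,\bar s}{\sigma}. \tag{4}
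$$

The ratio $\theta$ measures how close the variance is to degenerate. For $f_i-f_j$, it is bounded when the autocorrelation time $\sigma^2/s^2$ is comparable to $\tau$ and $s^2\gtrsim\min(R,\kappa_i^{-1}+\kappa_j^{-1})$.

**Theorem IV.1.** *Suppose that Assumptions II.1 and III.1 hold and that $N\ge\tau R\log^4L$. For every contrast with $\sigma>0$,*

$$
\mathcal D:=\sup_{x\in\mathbb R}\Big|\mathbf P\Big(\sqrt N\,a\cdot(\bar f-f)\le\sigma x\Big)-\Phi(x)\Big|
\le C\big(\theta^3+\theta\sqrt d\big)\sqrt{\frac{\tau R}{N}} . \tag{5}
$$

The proof is in Section S1 of the supplement. Along any sequence of calculations with bounded $\theta$, the CLT therefore holds as soon as

$$
N\gg\tau Rd\qquad\text{and}\qquad N\ge\tau R\log^4L .
$$

For independent samples, this replaces $L^2\mathcal R_{\max}$ by a quantity that is at most $CL\mathcal R_{\max}$ and is often far smaller. On an equally sampled path of states with fixed nearest-neighbor overlaps, the requirement falls from $N\gg L^4$ to $N\gg L^2$.

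### B. Sharpness of the Bound

**Theorem IV.2.** *There is an absolute constant $K_0$ with the following property. Let $0<\varepsilon\le1/6$, and let $K\ge K_0$, $\tau\ge1$, and $m\ge K/\varepsilon$ be integers. There is a calculation with $L=K+1$ states and $N=Lm\tau$ samples that satisfies the hypotheses of Theorem IV.1 and has*

$$
\frac L2\le d\le L,\qquad \frac L\varepsilon\le R\le\frac{3L}{2\varepsilon}.
$$

*One of its free energy differences has $\theta\le3$ and*

$$
\mathcal D\ge c\sqrt{\tau Rd/N}.
$$

Since $K$, $\varepsilon$, $\tau$, and $m$ vary separately, (5) is attained up to a constant in all four of $d$, $R$, $\tau$, and $N$. Taking $m=\lceil K/\varepsilon\rceil$ shows that the CLT can fail at $N\asymp\tau Rd$, even though the effective sample size of every state tends to infinity. The cause is a bias that accumulates along the path of states. The proof is in Section S2.

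### C. Smooth Functions of the Free Energies

The same argument gives a rate for the nonlinear observables of Ref. [3].

**Corollary IV.3.** *Fix the states, the fractions $\kappa_i$, and a time-homogeneous sampling scheme of either kind in Section II. Suppose that Assumption III.1 holds. Let $\Psi$ be twice continuously differentiable near $f$ and unchanged when a constant is added to all free energies. For $a=\nabla\Psi(f)$, the limit $\mathcal A=\lim_N\sigma^2$ exists. If $\mathcal A>0$, then*

$$
\sup_x\Big|\mathbf P\Big(\sqrt N\,(\Psi(\bar f)-\Psi(f))\le x\sqrt{\mathcal A}\Big)-\Phi(x)\Big|=O(N^{-1/2}).
$$

## V. Applications

### A. Alchemical Calculations with Arbitrarily Many Intermediates

Suppose that $r_i\le b$ for all $i$ and that $O$ has spectral gap at least $\gamma\in(0,1]$. Then $d\le b$. Lemma S1(e) gives $\rho_{ij}\le\mu((r_i-r_j)^2)/\gamma\le2b/\gamma$, so $R\le2b/\gamma$. Neither bound involves $L$.

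For example, let

$$
q_i=\exp\{-[H_\alpha+\lambda_i(H_\beta-H_\alpha)]/k_BT\},\qquad 0=\lambda_1\le\dots\le\lambda_L=1,
$$

with $|H_\beta-H_\alpha|\le Ek_BT$. All ratios $\pi_i/\pi_j$ are at most $e^{2E}$, and hence $O_{ij}\ge e^{-2E}\kappa_j$. We may take $b=e^{2E}$ and $\gamma=e^{-2E}$.

Assume that every state is sampled, so that $L\le N$. If $\sigma\ge\sigma_0>0$ for the difference $f_L-f_1$, Theorem IV.1 gives

$$
\mathcal D\le C(E,\tau,\sigma_0)\,N^{-1/2},
$$

uniformly in the number and placement of the intermediates. The logarithmic condition can fail only for bounded $N$, which is absorbed in the constant.

This includes $L=N$, with one independent sample per state. In that case $\tau=1$, and Lemma S1(a) permits $\sigma_0=\int|\pi_L-\pi_1|$. The estimate is then asymptotically normal although no average within a state converges.

### B. Umbrella Sampling with Many Windows

Let each of $L$ windows contribute $m$ samples. Suppose that any two overlapping windows are joined by a path along which $\sum 1/O_{kl}\le1/\varepsilon$, where $\varepsilon\le1$. Resistances in series add, so (3) gives $R\le L/\varepsilon$. Therefore

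$$
\mathcal D\le C\theta^3\sqrt{\frac{\tau L}{\varepsilon m}} .
$$

The logarithmic condition holds when $\varepsilon m/\tau\ge5L$. Otherwise the bound is trivial, since $\theta\ge c$ by Lemma S2.

For bounded $\theta$, it thus suffices that the effective number $\varepsilon m/\tau$ of samples per overlap be large compared with the number of windows. This holds however small the spectral gap of $O$ is. By Theorem IV.2, the condition cannot be weakened in general.

## VI. Conclusions

We have shown that the normal approximation for MBAR with correlated samples is governed by the ratio $\tau Rd/N$, and that this dependence is optimal. The relevant number of states is the trace of the overlap matrix. The nominal number enters only through a logarithmic condition.

We do not know whether that condition can be removed. We also do not claim optimality for the power of $\theta$, or for the dependence on $L$ under replica exchange. With harmonic restraints every pair of windows overlaps, so the maximum in (2) runs over all pairs and may be pessimistic. Finally, our bounds use the true $\sigma$, and the finite-sample effect of estimating it remains to be analyzed.

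---

# Supplement

## S1. Derivation of the Berry–Esseen Bound

### A. Outline of the Proof

As in Refs. [3,4], we linearize the MBAR equations. We measure errors in the norm of the Hessian, following Ref. [5], and also by their largest difference across overlapping states. We first relate these two norms and collect estimates for sums along the chain. We then solve the equations by a fixed point argument. Finally, we bound the remainder by the squared norm of a single vector-valued sample average. A remainder of this form can be handled without a logarithmic loss.

Lemmas S2–S4 are variants of standard estimates for mixing sequences; compare Refs. [17,18]. We prove them to obtain the required dependence on $\tau$. Lemma S5 plays the role of the randomized concentration inequality of Chen and Shao [19].

### B. The Geometry of the Overlap Matrix

After deleting a $\mu$-null set, we may assume that $r_i\le R$ everywhere and that $r_i(x)p_j(x)>0$ only if $O_{ij}>0$.

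For $v\in\mathbb R^L$, put $Tv=\sum_jp_jv_j$, so that $\pi_i(Tv)=(Ov)_i$. Write $\operatorname{cov}_x$ and $\operatorname{var}_x$ for covariance and variance under the probability vector $p(x)$. Define

$$
\langle v,v'\rangle=\mu(\operatorname{cov}_x(v,v'))=\sum_i\kappa_iv_i(v'-Ov')_i ,
$$

$$
\|v\|^2=\langle v,v\rangle=\frac12\sum_{i,j}\mu(p_ip_j)(v_i-v_j)^2,\qquad [v]=\max_{O_{ij}>0}|v_i-v_j|.
$$

By irreducibility, $[\cdot]$ is a norm on $\mathbb R_0^L$, and $\|v\|=0$ exactly when $v$ is constant on the sampled states. The quotient of $\mathbb R^L$ by these vectors is a Euclidean space $\mathcal H$ of dimension less than $L$. For $y\in\mathbb R_0^L$, the definitions give

$$
Gy=y+OGy,\qquad \langle v,Gy\rangle=\sum_i\kappa_iv_iy_i,\qquad \langle v,\xi(x)\rangle=Tv(x)-\kappa\cdot v. \tag{S1}
$$

We also use two quadratic forms in $v$, both depending on $x$:

$$
\Gamma_i(v)=\sum_jp_j(v_j-v_i)^2,\qquad D_i(v)=\sum_jp_j\big(v_j-(Ov)_i\big)^2 .
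$$

Note that $\sum_ip_i\Gamma_i(v)=2\operatorname{var}_xv$, and that $\Gamma_i(v)\le[v]^2$ where $r_i>0$.

**Lemma S1.** *Let $a$ be a contrast, and put $\psi=a\cdot r$ and $h=G\big((\pi_j\psi)_j\big)$.*

*(a) We have $a\cdot Ov=\langle h,v\rangle$, $\chi=\psi+Th$, and $s^2=\mu(\psi^2)+\|h\|^2$. Moreover, $[Ov]\le\sqrt R\,\|v\|$.*

*(b) If $r_i(x)>0$, then $\operatorname{var}_xv\le D_i(v)\le4R\|v\|^2$ and $\|\xi(x)-\pi_i\xi\|\le2\sqrt R$.*

*(c) With $\xi$ regarded as $\mathcal H$-valued, $\mathcal V(\xi)=\frac12\sum_{i,j}\mu(p_ip_j)\rho_{ij}=d-1$.*

*(d) We have $[h]\le2\sqrt R\,\bar s$. If $r_i(x)>0$, then $|\chi(x)-\pi_i\chi|\le2\sqrt R\,\bar s$.*

*(e) Equation (3) holds. If $O$ has spectral gap at least $\gamma\in(0,1]$, then $s^2\le\mu(\psi^2)/\gamma$.*

Part (c) is a version of Foster's identity for electrical networks. It is the reason that no spectral gap is needed.

*Proof.* (a) By (S1),

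$$
a\cdot Ov=\mu(\psi\,Tv)=\sum_j\kappa_jv_j\pi_j\psi=\langle h,v\rangle .
$$

Hence $\chi=\psi+a\cdot O\xi=\psi+Th$, and $\pi_j\chi=\pi_j\psi+(Oh)_j=h_j$. It follows that

$$
s^2=\mu(\chi^2)-\mu(\chi\,Th)=\mu(\chi\psi)=\mu(\psi^2)+\|h\|^2 .
$$

In particular, $|a\cdot Ov|\le s\|v\|$. Applying this to differences of overlapping states proves the last claim.

(b) Let $y=v-Ov$. Since $\|y\|^2\le\sum_j\kappa_jy_j^2=\langle y,v\rangle$, Cauchy–Schwarz gives $\sum_j\kappa_jy_j^2\le\|v\|^2$. Thus $\sum_jp_jy_j^2\le R\|v\|^2$. Now write

$$
v_j-(Ov)_i=y_j+\big((Ov)_j-(Ov)_i\big).
$$

Part (a) and the triangle inequality give $D_i(v)\le4R\|v\|^2$. The other claims follow from

$$
D_i(v)=\operatorname{var}_xv+\langle v,\xi(x)-\pi_i\xi\rangle^2 .
$$

(c) The first equality follows from the formula for $\|\cdot\|$. On the sampled states, $O$ is self-adjoint in $\ell^2(\kappa)$. Let $e_k$ be its nonconstant orthonormal eigenvectors, with eigenvalues $\lambda_k<1$. The vectors $e_k/\sqrt{1-\lambda_k}$ form an orthonormal basis of $\mathcal H$, and $\mathcal V(Te_k)=\lambda_k-\lambda_k^2$. By (S1), $\mathcal V(\xi)=\sum_k\lambda_k=d-1$.

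(d) Since $r_i\le\min(R,\kappa_i^{-1})$, we have $|\psi|\le\sqrt R(\bar s-s)$. Also $\|h\|\le s$. Apply (a) to $h_j=\pi_j\psi+(Oh)_j$, and apply (b) to $\chi=\psi+Th$.

(e) Suppose that $a$ is supported on the sampled states. Put $\alpha_i=a_i/\kappa_i$ on these states and $\alpha_i=0$ elsewhere. Then $a\cdot v=a\cdot(v-Ov)+a\cdot Ov=\langle\alpha+h,v\rangle$. Since $a\cdot h=\mu(\psi\chi)=s^2$,

$$
\sup_{\|v\|\le1}(a\cdot v)^2=a\cdot(\alpha+h)=\sum_{\kappa_i>0}\frac{a_i^2}{\kappa_i}+s^2 .
$$

For a difference of two states, the left side is the variational definition of effective resistance. This proves (3).

For a general contrast, the spectral gap gives $\mu((Th)^2)\le(\gamma^{-1}-1)\|h\|^2$. Since $\|h\|^2=\mu(\psi\,Th)$, Cauchy–Schwarz gives $\|h\|^2\le(\gamma^{-1}-1)\mu(\psi^2)$. Now use (a). ∎

### C. Estimates for Sums along the Chain

In this subsection, $g_t$ is a mean-zero function of $Z_t$. Put $\omega_k=e^{1-k/\tau}$ and

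$$
\Pi_{st}g=\mathbf E[g(Z_s)\mid Z_t]-\mathbf Eg(Z_s).
$$

By Assumption II.1, $\Pi_{st}$ has $L^2$ norm at most $\omega_{|t-s|}$, also on complex or vector functions. Its $L^\infty$ norm is at most 2. By Riesz–Thorin interpolation, its $L^4$ norm is at most $(2\omega_{|t-s|})^{1/2}$.

**Lemma S2.** *Suppose that the $g_t$ take values in a Euclidean space, with $|g_t|\le A$ and $\sum_t\mathbf E|g_t|^2\le V$. Then*

$$
\mathbf E\Big|\sum_tg_t\Big|^2\le C\tau V,\qquad \Big(\mathbf E\Big|\sum_tg_t\Big|^4\Big)^{1/2}\le C(\tau V+\tau^2A^2).
$$

*Proof.* The first bound follows by summing covariances. For scalar functions and $s\le t\le k\le l$, the Markov property gives

$$
\mathbf E[g_sg_tg_kg_l]=\mathbf E[g_sg_t]\,\mathbf E[g_kg_l]+\operatorname{cov}\big(g_t\,\Pi_{st}g_s,\ g_k\,\Pi_{lk}g_l\big).
$$

The last term is bounded in absolute value by $2\omega_{k-t}(\omega_{t-s}\omega_{l-k})^{1/2}$ times the product of the four $L^4$ norms. We bound that product by the mean of their fourth powers and sum over the indices. This yields

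$$
\mathbf E\Big(\sum_tg_t\Big)^4\le C\tau^2\Big(\sum_t\mathbf Eg_t^2\Big)^2+C\tau^3\sum_t\mathbf Eg_t^4 .
$$

For vectors, apply this to the inner products of the $g_t$ with an independent standard Gaussian vector, and then average over that vector. Using Minkowski's inequality for the first term, we obtain $\mathbf E|\sum_tg_t|^4\le C(\tau^2V^2+\tau^3A^2V)$. ∎

**Lemma S3.** *Suppose that the $g_t$ are symmetric matrices of order at most $L$, with $\|g_t\|_{\rm op}\le A$ and $\|\sum_t\mathbf Eg_t^2\|_{\rm op}\le V$. For $\Lambda\ge1$, with probability at least $1-CLe^{-\Lambda}$,*

$$
\Big\|\sum_tg_t\Big\|_{\rm op}\le C\big(\Lambda\sqrt{\tau V}+\Lambda^2\tau A\big).
$$

*Proof.* We use the matrix Freedman inequality [15, Theorem 1.2] in the following form. Consider a symmetric matrix martingale of order at most $L$ that starts at zero and has increments of norm at most $b$. The probability that its final norm is at least $x$, while its predictable quadratic variation has norm at most $v$, is at most $2L\exp\{-x^2/(2v+2bx/3)\}$.

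Divide the indices into consecutive blocks of length $k=\lceil\tau\Lambda\rceil$, the last possibly shorter. It suffices to treat the odd and even blocks separately. Let $I_1,I_2,\dots$ be the blocks of one parity. Write $\mathbf E_m$ for conditioning on the chain up to the end of $I_m$, with $\mathbf E_0=\mathbf E$.

For mean-zero matrix functions $y_t(Z_t)$, consider $\sum_{t\in I_m}\mathbf E_{m-1}y_t$. This vanishes for $m=1$. Otherwise it is a mean-zero function of the chain at the end of $I_{m-1}$, with mean squared Hilbert–Schmidt norm at most $k\omega_k^2\sum_{t\in I_m}\mathbf E\|y_t\|_{\rm HS}^2$. The block ends are at least $\tau$ apart, so Lemma S2 applies to them with relaxation time 1. Hence

$$
\mathbf E\Big\|\sum_m\sum_{t\in I_m}\mathbf E_{m-1}y_t\Big\|_{\rm HS}^2\le Cke^{-2\Lambda}\sum_t\mathbf E\|y_t\|_{\rm HS}^2 .
$$

For $y_t=g_t$, the last sum is at most $LV$. For $y_t=g_t^2-\mathbf Eg_t^2$, it is at most $LA^2V$. Put $U_m=\sum_{t\in I_m}g_t$. By Chebyshev's inequality, outside an event of probability $CLe^{-2\Lambda}$,

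$$
\Big\|\sum_m\mathbf E_{m-1}U_m\Big\|_{\rm op}\le\sqrt{kV},\qquad 
\Big\|\sum_m\sum_{t\in I_m}\mathbf E_{m-1}g_t^2\Big\|_{\rm op}\le V+A\sqrt{kV}.
$$

The martingale increments $U_m-\mathbf E_{m-1}U_m$ have norm at most $b=2kA$. Moreover, $U_m^2\preceq k\sum_{t\in I_m}g_t^2$. When the last display holds, the predictable quadratic variation therefore has norm at most $v=2kV+k^2A^2$. Apply the Freedman inequality with $x=C(\sqrt{v\Lambda}+b\Lambda)$. ∎

**Lemma S4.** *Suppose that the $g_t$ are real, with $|g_t|\le A$ and $\sum_t\mathbf Eg_t^2\le V$. Put $W_m=\sum_{t\le m}g_t$ and $\alpha_m(z)=\mathbf Ee^{zW_m}$. For complex $|z|\le z_0=1/(100\tau A)$, we have $\alpha_m(z)\ne0$ and*

$$
\big|\log\alpha_m(z)-\tfrac12z^2\operatorname{var}W_m\big|\le C\tau^2AV|z|^3 .
$$

*If $m<N$, then also $\big\|\mathbf E[e^{zW_m}\mid Z_{m+1}]\big\|_{L^2}\le2|\alpha_m(z)|$.*

*Proof.* Let $v_t=\mathbf Eg_t^2$, $\eta_t=e^{zg_t}-1$, and $\phi_t=\mathbf E[e^{zW_{t-1}}\mid Z_t]-\alpha_{t-1}$. We have $|\eta_t|\le2|z||g_t|$ and $|\mathbf E\eta_t|\le|z|^2v_t$. The identity $e^{zW_{t-1}}=1+\sum_{s<t}\eta_se^{zW_{s-1}}$ and the Markov property give

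$$
\phi_t=\sum_{s<t}\Pi_{st}\big[\eta_s(\alpha_{s-1}+\phi_s)\big],\qquad 
\alpha_t-\alpha_{t-1}=\mathbf E\big[\eta_t(\alpha_{t-1}+\phi_t)\big].
$$

We show by induction that $\alpha_{t-1}\neq0$ and $y_t:=\|\phi_t\|_{L^2}/|\alpha_{t-1}|\le1$. Initially $\alpha_0=1$ and $y_1=0$. If the claim holds for all $s<t$, then for these indices

$$
|\alpha_s/\alpha_{s-1}-1|\le|z|^2v_s+2|z|\sqrt{v_s}\,y_s\le\frac3{100\tau}. \tag{S2}
$$

Thus $\alpha_{t-1}\ne0$ and $|\alpha_{s-1}/\alpha_{t-1}|\le e^{(t-s)/(2\tau)}$. Consequently,

$$
y_t\le2e|z|\sum_{s<t}e^{-(t-s)/(2\tau)}\big(\sqrt{v_s}+Ay_s\big)\le8e\tau A|z|<1,
$$

which completes the induction and proves the last assertion of the lemma.

Young's convolution inequality, applied to the first inequality in this display, gives $\|y\|_{\ell^2}\le4e\tau|z|(\sqrt V+A\|y\|_{\ell^2})$. Hence $\|y\|_{\ell^2}\le8e\tau|z|\sqrt V$. Summing the first bound in (S2), we find that the analytic function $\log\alpha_m=\sum_{s\le m}\log(\alpha_s/\alpha_{s-1})$ is bounded by $C\tau V|z|^2$. Its Taylor series begins with $\frac12z^2\operatorname{var}W_m$, and $\operatorname{var}W_m\le C\tau V$. The maximum principle, applied to the difference divided by $z^3$, finishes the proof. ∎

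**Lemma S5.** *In the setting of Lemma S4, let $W=W_N$ have variance $\varsigma^2>0$, and put $\beta=\tau^2AV/\varsigma^3$. Let $\zeta_t(Z_t)$ be mean-zero vectors with $|\zeta_t|\le A_1$ and $\sum_t\mathbf E|\zeta_t|^2\le V_1$. Suppose that, for a constant $b\ge0$, a random variable $U$ satisfies*

$$
|U-W|\le S:=b+\Big|\sum_t\zeta_t\Big|^2
$$

*on an event $\Omega$. Then*

$$
\sup_x|\mathbf P(U\le\varsigma x)-\Phi(x)|\le C\Big(\beta+\frac{b+\tau V_1+\tau^2A_1^2}{\varsigma}\Big)+\mathbf P(\Omega^c).
$$

*Proof.* We use Esseen's smoothing and concentration inequalities [16]. For a random variable $Y$ with characteristic function $\varphi$, and for $t_0>0$ and $y\ge0$, they state that

$$
\sup_x|\mathbf P(Y\le x)-\Phi(x)|\le C\int_{-t_0}^{t_0}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac C{t_0},
$$

$$
\sup_x\mathbf P(|Y-x|\le y)\le C(y+t_0^{-1})\int_{-t_0}^{t_0}|\varphi(t)|\,dt .
$$

Rescale so that $\varsigma=1$. Lemma S2 gives $1\le C\tau V$, and hence $\tau A\le C\beta$. We may assume that $\beta$ is small enough that $A\le1/6$. Choose $t_0=c/\beta$ so that $t_0\le z_0$ and the error in Lemma S4 at $z=it$ is at most $t^2/36$ for $|t|\le t_0$. In this range,

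$$
|\mathbf Ee^{itW}-e^{-t^2/2}|\le C\beta|t|^3e^{-t^2/4}.
$$

The smoothing inequality shows that $W$ is within $C\beta$ of normality. It remains to bound $\mathbf P(|W-x|\le S)$.

Let $m$ be the first index with $\operatorname{var}W_m\ge1/9$. The standard deviation of $W'=W_m$ is at most $1/2$, so that of $W''=W-W_m$ is at least $1/2$. The reversed chain also satisfies Assumption II.1. Applying Lemma S4 in both directions gives, for $|t|\le t_0$,

$$
\big\|\mathbf E[e^{itW'}\mid Z_{m+1}]\big\|_{L^2}\le2e^{-t^2/36},\qquad \big\|\mathbf E[e^{itW''}\mid Z_m]\big\|_{L^2}\le2e^{-t^2/36}.
$$

Put $S'=b+4|\sum_{t\le m}\zeta_t|^2$ and $S''=b+4|\sum_{t>m}\zeta_t|^2$, so that $S\le\max(S',S'')$. Conditioning on $Z_1,\dots,Z_m$ fixes $W'$ and $S'$. The concentration inequality and Cauchy–Schwarz then give

$$
\mathbf P(|W-x|\le S')\le C\,\mathbf E\Big[(S'+t_0^{-1})\int_{-t_0}^{t_0}\big|\mathbf E[e^{itW''}\mid Z_m]\big|\,dt\Big]\le C(\|S'\|_{L^2}+\beta).
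$$

Conditioning on $Z_{m+1},\dots,Z_N$ gives the corresponding bound for $S''$. By Lemma S2, both $L^2$ norms are at most $C(b+\tau V_1+\tau^2A_1^2)$. ∎

### D. The Linearization of the MBAR Equations

Write $u=\bar f-f$, with the additive constant chosen so that $u\in\mathbb R_0^L$. Equation (1) reads $\bar\mu(r_ie^{u_i}/Te^u)=1$, where $e^u$ is taken componentwise. Define

$$
Q_i(u)=\frac{e^{u_i}}{Te^u}-1-(u_i-Tu),\qquad 
Y_i(u)=\nu\big(r_i(u_i-Tu)\big)+\bar\mu\big(r_iQ_i(u)\big).
$$

Since $\sum_ip_iQ_i=\sum_ip_i(u_i-Tu)=0$, we have $Y(u)\in\mathbb R_0^L$. With $\ell=-\nu\xi$, the MBAR equations take either of the equivalent forms

$$
u-Ou=-\nu r-Y(u),\qquad u=\ell-GY(u). \tag{S3}
$$

If $[u]\le1$ and $r_i(x)>0$, then

$$
|Q_i(u)|\le C\,\Gamma_i(u). \tag{S4}
$$

Indeed, $F=\sum_jp_je^{u_j-u_i}$ lies in $[1/e,e]$ and satisfies $F-1=-(u_i-Tu)+O(\Gamma_i)$ and $(F-1)^2\le C\Gamma_i$. Now use $1/F=1-(F-1)+(F-1)^2/F$.

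Define an operator $M(x)$ on $\mathcal H$ and vectors $\xi^{(i)}(x)\in\mathcal H$ by

$$
\langle v,M(x)v'\rangle=\operatorname{cov}_x(v,v'),\qquad \xi^{(i)}=r_i\,(\xi-\pi_i\xi).
$$

Lemma S1(b) and the definitions give

$$
0\preceq M\preceq4RI,\qquad \mu M=I,\qquad \|\xi^{(i)}\|\le2\sqrt R\,r_i,\qquad \mu(r_i^2)\le R. \tag{S5}
$$

We will use two expressions for $Y$, the second valid for every $v\in\mathbb R^L$:

$$
Y_i=(\nu r_i)(u-Ou)_i-\langle u,\nu\xi^{(i)}\rangle+\bar\mu(r_iQ_i), \tag{S6}
$$

$$
\sum_i\kappa_iv_iY_i=\langle u,(\nu M)v\rangle+\bar\mu\Big(\sum_ip_i(v_i-Tv)Q_i\Big). \tag{S7}
$$

Now fix the contrast $a$ and scale it so that $\bar s=\sqrt R$. This changes neither $\theta$ nor $\mathcal D$. Let $J=\{i:\kappa_i<1/R\}$. Put $\tilde h_i=h_i$ for $i\in J$ and $\tilde h_i=h_i+a_i/\kappa_i$ otherwise. From (4) and Lemma S1(a,d),

$$
\sum_{i\in J}|a_i|\le1,\qquad \|\tilde h\|\le\sqrt R,\qquad [\tilde h]\le4R. \tag{S8}
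$$

By (S1) and Lemma S1(a), the remainder for this contrast is

$$
a\cdot GY=a\cdot Y+\langle h,GY\rangle=\sum_{i\in J}a_iY_i+\sum_i\kappa_i\tilde h_iY_i . \tag{S9}
$$

Its nonlinear part will be controlled by the quadratic form

$$
B(v)=\sum_{i\in J}|a_i|\,r_iD_i(v)+\sum_ip_i\,|\tilde h_i-T\tilde h|\,\Gamma_i(v).
$$

Lemma S1(b) and (S8) give $B(v)\le4R\|v\|^2\sum_{i\in J}|a_i|r_i+8R\operatorname{var}_xv$. We may therefore regard $B$ as an operator on $\mathcal H$, depending on $x$, with

$$
0\preceq B\preceq CR^2I,\qquad \mu B\preceq CRI. \tag{S10}
$$

### E. Solving the Equations

Put $n=N/(\tau R)$. Lemma S2 gives $\sigma^2\le C\tau s^2$, so $\theta\ge c$. In proving (5), we may thus assume that $d/n$ is below any fixed absolute constant. In particular, $n$ is large and $n\ge d$.

Let $B_0=\mu B+Rn^{-1/2}I$. Consider the functions

$$
r_i,\qquad \xi_i-\xi_j\ \ (O_{ij}>0),\qquad R^{-1/2}\xi^{(i)},\qquad M,\qquad n^{-1/4}B_0^{-1/2}BB_0^{-1/2}.
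$$

We view each as a symmetric matrix of order at most $L$, representing a vector $y$ by $\begin{pmatrix}0&y^T\\y&0\end{pmatrix}$. For each such function $g$, the variables $g_t=g(X_t)-\mathbf Eg(X_t)$ satisfy the hypotheses of Lemma S3 with

$$
A=CRn^{1/4},\qquad V=CRN.
$$

For $\xi_i-\xi_j$, this follows from (2) and Lemma S1(d), since the corresponding $\bar s$ is at most $3\sqrt R$. For the last function, (S10) gives $0\preceq g\preceq CRn^{1/4}I$, while $\mu g\preceq n^{-1/4}I$; hence $\mu(g^2)\preceq CRI$. The other cases follow from (S5).

Take $\Lambda=4n^{1/4}$. There are at most $CL^2$ functions, and $\log L\le n^{1/4}$ by hypothesis. For a suitable absolute constant $C_1$, put $\delta=C_1n^{-1/4}$. With probability at least $1-Ce^{-n^{1/4}}$, we then have, for all $i$,

$$
|\nu r_i|\le\delta,\qquad [\ell]\le\delta,\qquad \|\nu\xi^{(i)}\|\le\delta\sqrt R,\qquad \|\nu M\|_{\rm op}\le\delta,\qquad \bar\mu B\preceq CB_0 . \tag{S11}
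$$

Put $\lambda=\sqrt R\,\|\ell\|$. Lemmas S1(c) and S2 give $\mathbf E\lambda^2\le Cd/n$. Let $\Omega$ be the event that (S11) holds and $\lambda\le c_0$, where $c_0$ is a small absolute constant chosen in the next proof. Then

$$
\mathbf P(\Omega^c)\le Cd/n . \tag{S12}
$$

**Lemma S6.** *On $\Omega$, equation (S3) has exactly one solution $u\in\mathbb R_0^L$. With $w=GY(u)=\ell-u$, it satisfies*

$$
\|u\|\le2\|\ell\|,\qquad [u]\le2\delta,\qquad \|w\|\le C\delta\|\ell\|,\qquad \max_i|Y_i|+[w]\le C\delta(\delta+\lambda).
$$

*Proof.* Let $\mathcal K$ be the compact convex subset of $\mathbb R^L_0$ defined by the first two inequalities. Take $u\in\mathcal K$ and put $w=GY(u)$.

By (S11), $\bar\mu(\operatorname{var}_xv)\le2\|v\|^2$ for all $v$. Hence (S4) gives

$$
\bar\mu\Big(\sum_ip_iQ_i^2\Big)\le C[u]^2\,\bar\mu(\operatorname{var}_xu)\le C\delta^2\|u\|^2 .
$$

The left side of (S7) equals $\langle v,w\rangle$. Cauchy–Schwarz therefore gives $\|w\|\le C\delta\|\ell\|$.

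Next, (S4), (S6), and $|(u-Ou)_i|\le[u]$ give $|Y_i|\le C\delta(\delta+\lambda)$. Since $w=Y+Ow$, Lemma S1(a) yields

$$
[w]\le2\max_i|Y_i|+\sqrt R\,\|w\|\le C\delta(\delta+\lambda).
$$

If $c_0$ and $\delta$ are small enough, the continuous map $u\mapsto\ell-GY(u)$ sends $\mathcal K$ into itself. Brouwer's theorem provides a solution with the stated bounds.

For uniqueness, the equations for the sampled states say that $u$ is a critical point of the convex function $\bar\mu(\log Te^u)-\kappa\cdot u$. At every point, its Hessian is an average of covariance forms whose weights have the same supports as the $p(X_t)$. Its null space is therefore that of $\bar\mu(\operatorname{var}_x)$. Since $\|\nu M\|_{\rm op}<1$, this null space consists of the vectors that are constant on the sampled states. The sampled coordinates are thus unique up to a constant, and (1) determines the others. ∎

### F. A Quadratic Bound for the Remainder

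Let $\zeta(x)$ be the orthogonal direct sum of

$$
\frac{R^{1/2}}{d^{1/4}}\,\xi,\qquad \frac{d^{1/4}}{R^{1/2}}\,M\tilde h,\qquad \Big(\frac{d^{1/4}|a_i|^{1/2}}{R^{1/2}}\,\xi^{(i)}\Big)_{i\in J},\qquad \big(|a_i|^{1/2}r_i\big)_{i\in J},\qquad (\mu B)^{1/2}\xi .
$$

Here $\xi$, $M\tilde h$, and $\xi^{(i)}$ take values in $\mathcal H$.

**Lemma S7.** *On $\Omega$, we have $|a\cdot u+\nu\chi|\le C(n^{-1}+|\nu\zeta|^2)$. Moreover,*

$$
\mathcal V(\zeta)\le CR\sqrt d,\qquad |\zeta(X_t)-\mathbf E\zeta(X_t)|^2\le CR^2\sqrt d\quad\text{almost surely}.
$$

*Proof.* The quantity to be bounded is $|a\cdot w|$. Insert (S6) and (S7) into (S9). Using (S4), $\bar\mu r_i\le2$, and $\Gamma_i(u)\le2(u-Ou)_i^2+2D_i(u)$, we obtain

$$
\begin{aligned}
|a\cdot w|\le{}&\|u\|\Big(\|\nu(M\tilde h)\|+\sum_{i\in J}|a_i|\,\|\nu\xi^{(i)}\|\Big)\\
&+C\sum_{i\in J}|a_i|\big((\nu r_i)^2+(u-Ou)_i^2\big)+C\,\bar\mu B(u).
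\end{aligned}
$$

Since $\|u\|\le2\lambda/\sqrt R$ and $\sum_{i\in J}|a_i|\le1$, the first term is at most

$$
\frac{C\lambda^2}{\sqrt d}+\frac{C\sqrt d}{R}\Big(\|\nu(M\tilde h)\|^2+\sum_{i\in J}|a_i|\,\|\nu\xi^{(i)}\|^2\Big).
$$

By (S3) and Lemma S6, the second term is at most

$$
C\sum_{i\in J}|a_i|(\nu r_i)^2+C\big(n^{-1}+n^{-1/2}\lambda^2\big).
$$

For the third term, (S10), (S11), and Lemma S6 give

$$
\bar\mu B(u)\le C\big(\mu B(\ell)+R\|w\|^2+Rn^{-1/2}\|u\|^2\big)\le C\big(\mu B(\ell)+n^{-1/2}\lambda^2\big).
$$

As $n\ge d$, these three bounds prove the first assertion.

The almost sure bound on $\zeta$ follows from Lemma S1(b), (S5), (S8), and (S10). The first component of $\zeta$ contributes at most $R\sqrt d$ to $\mathcal V(\zeta)$, by Lemma S1(c). The next three contribute at most $CR\sqrt d$, because

$$
\mu\|M\tilde h\|^2\le4R^2,\qquad \mu\|\xi^{(i)}\|^2\le4R^2,\qquad \mu(r_i^2)\le R.
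$$

For the last component, observe that $\pi_i(D_i(v))$ is the variance of $v$ under row $i$ of $O$. It is therefore at most $\sum_jO_{ij}(v_i-v_j)^2$. Consequently,

$$
\begin{aligned}
\mathcal V\big((\mu B)^{1/2}\xi\big)
&\le\sum_{i\in J}|a_i|\sum_jO_{ij}\rho_{ij}+\sum_{i,j}\mu\big(p_ip_j|\tilde h_i-T\tilde h|\big)\rho_{ij}\\
&\le R+\|\tilde h\|\Big(\sum_{i,j}\mu(p_ip_j)\rho_{ij}^2\Big)^{1/2}\le R+R\sqrt{2d}.
\end{aligned}
$$

The second step is Cauchy–Schwarz. The third uses (S8), Lemma S1(c), and $\rho_{ij}\le R$ for overlapping pairs. ∎

### G. Proofs of Theorem IV.1 and Corollary IV.3

*Proof of Theorem IV.1.* Apply Lemma S5 with $U=a\cdot(\bar f-f)$ and $W=-\nu\chi$. Take $\zeta_t$ to be a constant multiple of $(\zeta(X_t)-\mathbf E\zeta(X_t))/N$. Since $\bar s=\sqrt R$, Lemma S1(d) allows

$$
A=\frac{2R}N,\qquad V=\frac RN,\qquad \varsigma=\frac1{\theta\sqrt n},\qquad \beta=\frac{2\theta^3}{\sqrt n}.
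$$

Lemma S7 allows $b=C/n$, $\tau V_1\le C\sqrt d/n$, and $\tau^2A_1^2\le C\sqrt d/n^2$. Together with (S12), this gives

$$
\mathcal D\le C\Big(\frac{\theta^3}{\sqrt n}+\frac{\theta\sqrt d}{\sqrt n}+\frac dn\Big).
$$

The last term is absorbed because $d\le n$ and $\theta\ge c$. ∎

*Proof of Corollary IV.3.* The covariances of $\chi$ decay exponentially along the stationary chains, so $\sigma^2=\mathcal A+O(1/N)$. On $\Omega$, we have $[u]\le2\delta\to0$. For large $N$, Taylor's theorem and Lemma S6 give

$$
|\Psi(f+u)-\Psi(f)-a\cdot u|\le C'[u]^2\le C''\big(N^{-1}+|\nu\xi|^2\big).
$$

Here $|\cdot|$ is the usual norm of $\mathbb R^L$, and $C',C''$ do not depend on $N$. Append $\xi$, with this norm, to $\zeta$ and apply Lemma S5 as above. Replacing $\sigma^2$ by $\mathcal A$ changes the normal distribution function by $O(1/N)$. ∎

## S2. Derivation of the Lower Bound

### A. The Example

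Take distinct points $x_0,\dots,x_{K+1},y_0,\dots,y_K$. For $i=0,\dots,K$, let $q_i=\pi_i$ put mass $2\varepsilon$ on $x_i$, mass $\varepsilon$ on $x_{i+1}$, and mass $1-3\varepsilon$ on $y_i$. Replacing the points by disjoint unit cubes gives the same example with Lebesgue densities.

Draw $m$ independent samples from each state and record each one $\tau$ times in succession. Assumption II.1 holds, since entries at least $\tau$ apart are independent. We estimate $f_K-f_0$.

The overlap network is a path with conductances $2\varepsilon/(3L)$. By (3),

$$
R=L\Big(\frac3{2\varepsilon}-2\Big),\qquad s^2=L\Big(\frac{3K}{2\varepsilon}-2\Big)\ge R,\qquad \sigma^2=\tau s^2 .
$$

Hence $\theta\le3$. Since $O_{ii}\ge1-3\varepsilon$, we also have $L/2\le d\le L$. Put $n_0=m\varepsilon\ge K$. Then $N/(\tau R)\ge2n_0/3\ge\log^4L$ if $K_0$ is large, and $\tau Rd/N\le3K/n_0$. It remains to show that $\mathcal D\ge c\sqrt{K/n_0}$.

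### B. Proof of Theorem IV.2

Among the $m$ independent draws from state $i$, let $A_i$ fall on $x_i$ and $B_i$ on $x_{i+1}$. Put

$$
\alpha_i=\frac{A_i}{2n_0}-1\quad(i\ge1),\qquad \beta_i=\frac{B_i}{n_0}-1\quad(i<K),\qquad \alpha_0=\beta_K=0 .
$$

By Chernoff's bound, all of these numbers are at least $-1/2$, except with probability at most $2Ke^{-n_0/8}\le Cn_0^{-1/2}$. On that event, the MBAR equations are solved by

$$
u_k-u_{k-1}=\log(1+\alpha_k)-\log(1+\beta_{k-1}).
$$

Indeed, this choice gives state $k$ the weight $A_k/(A_k+B_{k-1})$ at $x_k$, so each state receives total weight $m$ from the independent draws. The solution is unique by the convexity argument in Lemma S6, since every shared point has been visited.

Let $\phi(z)=\log(1+\max(z,-1/2))-z$. On the same event,

$$
u_K-u_0=W+\sum_i\Delta_i,\qquad W=\sum_i(\alpha_i-\beta_i),\qquad \Delta_i=\phi(\alpha_i)-\phi(\beta_i).
$$

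For $z\ge-1$, we have $|\phi(z)|\le Cz^2$ and $|\phi(z)+z^2/2|\le C|z|^3$. The nontrivial $\alpha_i$ and $\beta_i$ have mean zero, fourth moments at most $C/n_0^2$, and variances $(1-2\varepsilon)/(2n_0)$ and $(1-\varepsilon)/n_0$, respectively. If $K_0$ is large, it follows that

$$
b:=\sum_i\mathbf E\Delta_i=K\Big(\frac1{4n_0}+O(n_0^{-3/2})\Big)\ge\frac K{8n_0},\qquad \operatorname{var}\Delta_i\le\frac C{n_0^2}.
$$

Since $\operatorname{cov}(\alpha_i,\beta_i)=-1/m$ for $0<i<K$, we also have

$$
\varsigma^2:=\operatorname{var}W=\frac{3K}{2n_0}-\frac2m=\frac{\sigma^2}N\asymp\frac K{n_0}.
$$

Split the states into two groups whose sizes differ by at most one. Write $W=W'+W''$ and $\sum_i\Delta_i-b=\Delta'+\Delta''$ for the corresponding centered sums. The groups are independent, and $\mathbf E|\Delta'|+\mathbf E|\Delta''|\le C\sqrt K/n_0$.

Each of $W$, $W'$, and $W''$ is a sum of independent centered terms bounded by $2/n_0$, with total variance of order $K/n_0$. By the classical Berry–Esseen theorem, each is within $C(Kn_0)^{-1/2}$ of normality. Conditioning on the first group therefore gives

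$$
\mathbf P\big(|W+b|\le2|\Delta'|\big)\le\frac{C\,\mathbf E|\Delta'|}{\varsigma}+\frac C{\sqrt{Kn_0}}\le\frac C{\sqrt{n_0}},
$$

and the same bound holds for $\Delta''$. Since $|\Delta'+\Delta''|\le2\max(|\Delta'|,|\Delta''|)$ and $K\le n_0$, we conclude that

$$
\mathbf P(u_K-u_0\le0)\le\Phi(-b/\varsigma)+\frac C{\sqrt{n_0}}\le\frac12-c\sqrt{\frac K{n_0}}+\frac C{\sqrt{n_0}} .
$$

For $K_0$ large enough, the last term is at most half the size of the preceding one. Evaluating the supremum defining $\mathcal D$ at $x=0$ proves the theorem. ∎
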